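# An entropy-power limit on pre-filtering in multifidelity approximate Bayesian computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-filtering lowers the cost of approximate Bayesian computation (ABC) by running $n$ low-fidelity simulations at each proposal and passing only promising proposals to the high-fidelity simulator. We compare such filters with an oracle that knows the likelihood and discards the same posterior mass. The comparison assumes prior proposals, the zero-tolerance posterior, filters that see the parameter only through the simulations, and a low-fidelity simulator no more informative than the high-fidelity one.

The main tool is a sharp inequality. In a $d$-dimensional location model with a flat prior and any noise density, observation $n+1$ carries at least $\frac d2\log(1+1/n)$ nats about the parameter. The case $n=1$ is the entropy power inequality, and we also give a version for general models.

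For log-concave noise, every filter therefore passes at least $(1+1/n)^{d/2}/O(d)$ times as many proposals as the oracle, in geometric mean over false rejection rates. For Gaussian noise and an exact low-fidelity simulator, averaging the simulations attains $(1+1/n)^{d/2}$ at every rate. In contrast, for log-concave noise and a fixed rate of at most $1/2$, the minimum-distance filter of Cao, Wang and Zhou loses a factor of at least $2^{d/2-o(d)}$ with any discrepancy and any $n=e^{o(d)}$.

## 1 Introduction

Many scientific models can be simulated although their likelihoods cannot be evaluated. Approximate Bayesian computation (ABC) performs inference in such models by keeping parameters whose simulated data resemble the observations (Pritchard et al., 1999; Beaumont et al., 2002). Most simulations are rejected, so the method is costly when the simulator is expensive.

One line of research uses a cheap low-fidelity (LF) simulator to decide whether to run the high-fidelity (HF) one. Prangle (2016) abandons unpromising simulations at random and reweights the rest. Prescott and Baker (2020) combine early acceptance with early rejection, and Prescott et al. (2021) optimize the allocation of simulations within that framework. Everitt and Rowińska (2021) use delayed acceptance inside sequential Monte Carlo.

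Cao, Wang and Zhou (2026) draw $n_L$ LF replicates at each proposal and run the HF simulator only if the closest replicate is near the data. They bound the posterior error by a function of the false rejection rate, give a formula for the fraction of proposals removed, and observe that the LF threshold matters more than $n_L$. This leaves two questions. How many proposals could any filter remove using $n_L$ replicates, and how close does the closest-replicate rule come?

We reduce the first question to the information carried by one further observation. In regular models this is about $d/(2n)$ for large $n$, in line with the expansion of Clarke and Barron (1990). In location models it is the minimax prediction risk studied by Liang and Barron (2004). For scalar noise, the inequality of Zamir and Feder (1993) bounds its sum over sample sizes $1,\dots,n$ from below, but the terms decrease, so this does not bound the last one. The closest results are the monotonicity of entropy in the central limit theorem (Artstein et al., 2004) and the monotonicity of $n$ times the variance of the Pitman estimator (Kagan et al., 2014). We need the entropy counterpart of the latter, which to our knowledge has not been proved. Filters are also related to minimum-volume confidence sets. Gao et al. (2025) study these for an unknown distribution, whereas our lower bounds hold even when the filter is designed with full knowledge of the model.

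In this paper, we prove that counterpart with its optimal constant, for every dimension, sample size and noise density. The proof uses normal transport, as in Rioul's (2017) proof of the entropy power inequality, together with the variance inequality behind the two monotonicity results above (see also Courtade, 2016). The new step is to apply the variance inequality to the normal score of the true parameter under its own posterior. Under the restrictions listed in the abstract, we then derive lower bounds on pass rates, attain the leading factor for Gaussian noise, and show that the closest-replicate rule misses it by an exponential factor.

Section 2 defines filters and the oracle. Section 3 states the information inequality, and Section 4 applies it to pre-filtering. Section 5 gives examples, and Section 6 concludes. Proofs are in Appendix S.1.

## 2 Preliminaries

We write $n=n_L\ge1$. Logarithms are natural, $h$ is differential entropy, $I$ is mutual information, and $\Phi$ is the standard normal distribution function.

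### 2.1 Approximate Bayesian computation with pre-filtering

Let $\theta\in\mathbb R^d$ have prior density $\pi$, let $p(x\mid\theta)$ be the HF likelihood, and let $y$ be the data. We work with the posterior $\pi(\theta\mid y)$, the zero-tolerance limit of the ABC posterior. Section 4.3 comments on positive tolerances.

Proposals are drawn from the prior, and a filter passes $\theta$ with probability $Q(\theta)$. Its false rejection rate and pass rate are

$$
a_L=\int\{1-Q(\theta)\}\,\pi(\theta\mid y)\,d\theta,
\qquad
\alpha_L=\int Q(\theta)\,\pi(\theta)\,d\theta .
$$

The posterior is a mixture of its retained and rejected parts, so filtering causes an $L_1$ error of at most $2a_L$. The expected number of HF simulations is proportional to $\alpha_L$. We therefore seek the smallest $\alpha_L$ for a given $a_L$.

### 2.2 Simulation-based filters and the oracle

Given $\theta$, draw independent LF replicates $\tilde x_1,\dots,\tilde x_n$. A *simulation-based filter* passes the proposal with probability $\phi(\tilde x_{1:n},y)$. The function $\phi$ may be tailored to the prior and to both simulators, but it does not take $\theta$ as an argument. The *minimum-distance filter* of Cao et al. (2026) is

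$$
\phi=\mathbb I\Big\{\min_{i\le n}\Delta(\tilde x_i,y)<\tilde\varepsilon\Big\},\tag{1}
$$

where $\Delta$ is a discrepancy and $\tilde\varepsilon$ is the LF threshold.

Let $\alpha_n(a)$ be the smallest pass rate of a simulation-based filter with $a_L\le a$. Let $\alpha_*(a)$ be the smallest over all functions $Q$, which we call the oracle rate. We study the ratio of the two at a fixed $a$, and also its logarithm averaged over all levels:

$$
R_n=\int_0^1\log\frac{\alpha_n(a)}{\alpha_*(a)}\,da .
$$

**Assumption 1.** An LF output has the law of an HF output passed through a possibly random transformation that does not depend on $\theta$.

Examples are subsampling, dropping summary statistics, and adding a fixed bias or extra noise. We call the LF simulator *exact* if it has the same law as the HF simulator. The transformation can be absorbed into $\phi$, so an exact simulator is the most favourable case under Assumption 1.

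### 2.3 Location models

In a location model, $x=\theta+\xi$, where $\xi$ has density $f$ on $\mathbb R^d$. Unless stated otherwise, its prior is flat. Pass rates are then volumes, $\alpha_L=\int Q(\theta)\,d\theta$, and their ratios do not depend on how the prior is normalized or, for $\alpha_n$ and $\alpha_*$, on $y$.

## 3 An information inequality for repeated simulations

In this section, we bound the information that one observation adds to $n$ others.

### 3.1 Normal scores

Suppose that $T\in\mathbb R^d$ has a conditional density given a $\sigma$-field $\mathcal B$. Let $F_k$ be the conditional distribution function of $T_k$ given $\mathcal B$ and $T_1,\dots,T_{k-1}$. The *normal score* of $T$ given $\mathcal B$ is the vector $G$ with coordinates

$$
G_k=\Phi^{-1}\{F_k(T_k)\}.
$$

It is standard normal and independent of $\mathcal B$ (Rosenblatt, 1952). It is unchanged when a $\mathcal B$-measurable vector is added to $T$.

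For a general model with observations $x_0,\dots,x_n$, let $G$ be the normal score of $\theta$ given all of them, and put

$$
v=\frac1d\,E\big|G-E(G\mid\theta)\big|^2\in[0,1].
$$

Thus $v$ is the share of the variance of $G$ that is due to the data when $\theta$ is held fixed. It equals one if the conditional posterior quantiles have exact frequentist coverage. By Fatou's lemma, it tends to one whenever the law of $G$ given $\theta$ tends to the standard normal law for almost every $\theta$.

### 3.2 Theoretical properties

The subscript $-j$ means that index $j$ is omitted.

**Theorem 1.**

(i) *Let $\theta$ have a proper density on $\mathbb R^d$. Let $x_0,\dots,x_n$ be conditionally independent given $\theta$, each from a dominated family on a standard Borel space. With $I_j=I(\theta;x_j\mid x_{-j})$,*

$$
\sum_{j=0}^n e^{-2I_j/d}\le n+1-v .
$$

*If the observations are also identically distributed, then $I_0\ge-\frac d2\log\big(1-\frac{v}{n+1}\big)$.*

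(ii) *Let $\xi_0,\dots,\xi_n$ be independent, with arbitrary densities on $\mathbb R^d$. Let $D$ be the collection of their differences, and $D_{-j}$ the differences not involving $\xi_j$. Put $I_j=I(\xi_i;D\mid D_{-j})$, which is the same for all $i\ne j$. Then*

$$
\sum_{j=0}^n e^{-2I_j/d}\le n .
$$

*If all the densities equal $f$, the common value $\mathcal I_n(f)$ of the $I_j$ satisfies*

$$
\mathcal I_n(f)\ge\frac d2\log\Big(1+\frac1n\Big).\tag{2}
$$

*Gaussian models attain equality in both parts.*

Part (ii) is the flat-prior form of part (i), because $I_j$ is the expected Kullback–Leibler divergence between the posteriors with and without observation $j$. It needs no smoothness, moment or shape condition. When the entropies are finite,

$$
\mathcal I_n(f)=h(\xi_1-\xi_0\mid D_{-0})-h(f).\tag{3}
$$

For $n=1$, part (ii) reads $e^{2h(\xi_1-\xi_0)/d}\ge e^{2h(\xi_0)/d}+e^{2h(\xi_1)/d}$, which is the entropy power inequality. For general $n$, (2) says that $n$ times the posterior entropy power $e^{2h(\xi_1\mid D_{-0})/d}$ never increases. It also says that, among the location families covered by Liang and Barron (2004), the Gaussian has the smallest minimax prediction risk at every sample size.

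The next result bounds $\mathcal I_n$ from above and relates it to proper priors.

**Proposition 1.**

(i) *If $f$ is log-concave, then $\mathcal I_n(f)\le\frac dn\log\{e(n+1)\}$.*

(ii) *In a location model with a proper prior, suppose that $\pi$ and $f$ are bounded and have finite second moments. Then*

$$
I(\theta;x_0\mid x_{1:n})\ge\mathcal I_n(f)-\{h(\theta+\xi)-h(\theta)\}.
$$

For a $N(0,\tau^2\mathrm{Id})$ prior, the maximum entropy bound shows that the term in braces is at most $\operatorname{tr}\operatorname{Cov}(\xi)/(2\tau^2)$. The flat prior is therefore not essential.

## 4 Limits on the pre-filtering rate

In this section, we convert Theorem 1 into bounds on the number of HF simulations.

### 4.1 General models

Let $x_0=y,x_1,\dots,x_n$ be independent HF outputs given $\theta$. Expectations over $y$ are taken under the prior predictive law.

**Theorem 2.** *Suppose that the conditions of Theorem 1(i) and Assumption 1 hold, and that $I(\theta;y)<\infty$. Put $b=1+\log\{1+I(\theta;y)\}$. Then*

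$$
E R_n\ \ge\ I(\theta;y\mid x_{1:n})-b\ \ge\ -\frac d2\log\Big(1-\frac v{n+1}\Big)-b .
$$

*For an exact LF simulator, also $ER_n\le I(\theta;y\mid x_{1:n})+b$.*

Theorem 2 identifies the loss of the best simulation-based filter up to a logarithmic term. That loss is the information about $\theta$ in the data that the replicates do not supply. It is at least $vd/\{2(n+1)\}$, whatever the data space.

### 4.2 Location models

For $0<u<1$, define $r(u)=\sqrt{2d\log(1/u)}+\log(1/u)$.

**Theorem 3.** *Consider a location model with a flat prior, under Assumption 1.*

(i) *If $f$ is bounded and has a finite second moment, put $\delta=h(f)+\log\|f\|_\infty$. Then*

$$
R_n\ge\frac d2\log\Big(1+\frac1n\Big)-1-\log(1+d+\delta).
$$

(ii) *If $f$ is log-concave, then $\delta\le d$. If in addition the LF simulator is exact, then*

$$
R_n\le\frac dn\log\{e(n+1)\}+1+\log(1+d).
$$

(iii) *If $f$ is log-concave and $0<a\le1/2$, then*

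$$
\log\frac{\alpha_n(a)}{\alpha_*(a)}\ge\frac d2\log\Big(1+\frac1n\Big)-4\sqrt{nd}-r(a)-\log4 .
$$

These bounds hold for each noise density separately. For every log-concave density and an exact LF simulator, parts (i) and (ii) determine the required number of replicates up to a logarithm. To have $R_n=O(\log d)$, order $d/\log d$ replicates are necessary and $d$ are sufficient. Part (iii) gives the same leading term at a single level, and is informative when $n=o(d^{1/3})$.

### 4.3 The minimum-distance filter

**Theorem 4.** *Consider a location model with a flat prior and log-concave noise, under Assumption 1. For any measurable discrepancy and any threshold such that filter (1) has $a_L\le a\le1/2$, where $a>0$,*

$$
\log\frac{\alpha_L}{\alpha_*(a)}\ge\frac d2\log2-r\Big(\frac1{4n}\Big)-r(a).
$$

For fixed $a$ and $n=e^{o(d)}$, filter (1) thus passes at least $2^{d/2-o(d)}$ times as many proposals as the oracle. The loss remains exponential for all $n\le e^{d/25}$. This supports the observation of Cao et al. (2026) that $n_L$ has little influence, and shows that it is a consequence of taking the minimum. By Theorem 3, other filters gain a great deal from additional replicates.

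The fixed-level bounds extend to a small Euclidean ABC tolerance $\varepsilon$. The ABC posterior then lies at a total variation distance $\eta$ from the exact one, with $\eta\to0$ as $\varepsilon\to0$. Each false rejection rate changes by at most $\eta$. The proofs of Theorems 3(iii) and 4 therefore apply when $\eta<a\le1/2-\eta$, with $r(a-\eta)$ in place of $r(a)$.

## 5 Examples

### 5.1 Gaussian noise

**Proposition 2.** *Consider a location model with a flat prior, Gaussian noise of covariance $\Sigma$, and an exact LF simulator. Let $\bar x$ be the mean of the replicates, and $\chi^2_{d,1-a}$ the $(1-a)$-quantile of $\chi^2_d$. For every $a\in(0,1)$, an optimal simulation-based filter passes when*

$$
(\bar x-y)^\top\Sigma^{-1}(\bar x-y)\le(1+1/n)\,\chi^2_{d,1-a},
$$

*and $\alpha_n(a)/\alpha_*(a)=(1+1/n)^{d/2}$. Filter (1) can achieve $a_L\le a$ with $\alpha_L/\alpha_*(a)\le n2^{d/2}$.*

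The leading terms of the lower bounds in Theorems 3 and 4 therefore cannot be improved. The optimal rule averages the replicates, as synthetic likelihood does (Wood, 2010). With $n=20$, a value used by Cao et al. (2026), it passes about $1.10$ times as many proposals as the oracle when $d=4$, and about $11.5$ times as many when $d=100$.

### 5.2 Exponential noise

Let the noise have independent standard exponential coordinates. Given $n$ observations, each coordinate of the posterior is a reflected exponential law with rate $n$, and has entropy $1-\log n$. Hence $\mathcal I_n(f)=d\log(1+1/n)$, twice the Gaussian value.

### 5.3 The role of the assumptions

If the LF simulator returns $\theta$ without noise, one replicate reproduces the oracle. Some condition such as Assumption 1 is therefore needed.

The factor $v$ is needed as well. If $\theta$ is uniform on $(0,1)$ and every observation equals $\lfloor M\theta\rfloor$ for a fixed integer $M$, a second observation adds no information, and $v=0$.

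## 6 Discussion

We have bounded the savings available to filters that compare LF replicates with the data. In location models with log-concave noise, the unavoidable loss relative to the oracle has exponent at least $\frac d2\log(1+1/n)$, up to the stated remainders, and Gaussian noise attains it. The minimum-distance filter stays at the one-replicate exponent or above for any subexponential number of replicates. When the summary statistics are close to Gaussian, this favours averaging the replicates before measuring the discrepancy.

The results concern the importance sampling algorithm with prior proposals. They do not cover the adaptive sequential Monte Carlo algorithm of Cao et al. (2026), or surrogates trained across parameter values. We do not claim that the numerical examples of that paper satisfy Assumption 1. In particular, its Kuramoto example has a deterministic LF model.

Two questions remain open. We do not know whether the logarithm in Proposition 1(i) can be removed, or whether the remainder $\sqrt{nd}$ in Theorem 3(iii) can be reduced to order $\sqrt d$.

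## Supplemental materials

### Appendix S.1: Proofs

We use three published results.

**(T)** (Talagrand, 1996.) For a probability measure $\mu$ on $\mathbb R$ and $\gamma_c=N(0,c^2)$,

$$
W_2^2(\mu,\gamma_c)\le2c^2\,\mathrm{KL}(\mu\|\gamma_c),
$$

where $W_2$ is the quadratic Wasserstein distance.

**(ES)** (Efron and Stein, 1981; Steele, 1986.) If $G$ is a square-integrable vector function of independent variables $X_0,\dots,X_n$, then

$$
E|G-EG|^2\le\sum_j E|G-E(G\mid X_{-j})|^2 .
$$

**(FMW)** (Fradelizi, Madiman and Wang, 2016.) Let $X$ have a log-concave density $g$ on $\mathbb R^m$, and put $S=-\log g(X)-h(g)$. Then $\operatorname{Var}S\le m$ and $S\ge-m$. With $\rho(u)=u-\log(1+u)$,

$$
P(S\ge mu)\le e^{-m\rho(u)}\quad(u>0),\qquad
P(S\le-mu)\le e^{-m\rho(-u)}\quad(0<u<1).
$$

Since $\rho(s+s^2/2)\ge s^2/2$ and $\rho(-s)\ge s^2/2$, for every $t>0$ we obtain

$$
P\big(S\ge\sqrt{2mt}+t\big)\le e^{-t},\qquad P\big(S\le-\sqrt{2mt}\big)\le e^{-t}.\tag{4}
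$$

We also use the fact that products and full-rank linear images of log-concave laws are log-concave.

#### S.1.1 Proof of Theorem 1

**Lemma 1.** *Let $p\ll q$ be densities on $\mathbb R$, with distribution functions $F_p$ and $F_q$. For $T\sim p$, put $G=\Phi^{-1}F_p(T)$ and $G'=\Phi^{-1}F_q(T)$. If $EG'^2<\infty$, then for every $c>0$,*

$$
\mathrm{KL}(p\|q)\ge-\log c+\tfrac12(1+EG'^2)-c^{-1}E(GG').
$$

*Proof.* Let $\mu$ be the law of $G'$. The map $\Phi^{-1}F_q$ sends $p$ to $\mu$ and $q$ to $\gamma_1$. By data processing,

$$
\mathrm{KL}(p\|q)\ge\mathrm{KL}(\mu\|\gamma_1)
=\mathrm{KL}(\mu\|\gamma_c)-\log c+\tfrac12(1-c^{-2})EG'^2 .
$$

Both $G'$ and $cG\sim\gamma_c$ are nondecreasing functions of $T$, so they form an optimal coupling. By (T),

$$
\mathrm{KL}(\mu\|\gamma_c)\ge\frac{E(G'-cG)^2}{2c^2}
=\frac{EG'^2}{2c^2}-\frac{E(GG')}{c}+\frac12 .
$$

Substitution gives the claim. ∎

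**Lemma 2.** *Let $\mathcal B'\subset\mathcal B$, and let $T\in\mathbb R^d$ have a conditional density given each. Let $G$ and $G'$ be its normal scores given $\mathcal B$ and $\mathcal B'$. If $G'$ is measurable with respect to a $\sigma$-field $\mathcal C$, then*

$$
\exp\{-2I(T;\mathcal B\mid\mathcal B')/d\}\le\frac1d\,E|E(G\mid\mathcal C)|^2 .
$$

*Proof.* We may assume that the information is finite. By the chain rule, it equals

$$
\sum_{k=1}^d E\,\mathrm{KL}\big\{\mathcal L(T_k\mid\mathcal B,T_{<k})\,\big\|\,\mathcal L(T_k\mid\mathcal B',T_{<k})\big\}.
$$

Apply Lemma 1 to the $k$th term, conditionally on $(\mathcal B,T_{<k})$. The two scores in that lemma are $G_k$ and $G'_k$. Unconditionally $EG_k'^2=1$, so taking expectations and summing gives

$$
I(T;\mathcal B\mid\mathcal B')\ge-d\log c+d-c^{-1}E\langle G,G'\rangle\qquad(c>0).
$$

Put $s^2=d^{-1}E|E(G\mid\mathcal C)|^2$. By the Cauchy–Schwarz inequality,

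$$
E\langle G,G'\rangle=E\langle E(G\mid\mathcal C),G'\rangle\le ds .
$$

If $s=0$, letting $c\downarrow0$ contradicts finiteness. Otherwise $c=s$ gives $I(T;\mathcal B\mid\mathcal B')\ge-d\log s$. ∎

*Proof of part (i).* The families are dominated, so all posteriors have densities. Apply Lemma 2 with

$$
T=\theta,\qquad\mathcal B=\sigma(x_{0:n}),\qquad\mathcal B'=\sigma(x_{-j}),\qquad\mathcal C=\sigma(\theta,x_{-j}).
$$

Since $E|G|^2=d$, this gives

$$
e^{-2I_j/d}\le1-\frac1d\,E|G-E(G\mid\theta,x_{-j})|^2 .
$$

Given $\theta$, the observations are independent. Applying (ES) conditionally on $\theta$ shows that the expectations on the right sum to at least $dv$. Summing over $j$ proves the inequality. In the identically distributed case, all the $I_j$ are equal.

*Proof of part (ii).* The vectors $\xi_i$ differ by $D$-measurable vectors. They therefore have one common normal score $G$ given $D$. Fix $j$ and $i\ne j$. The normal score of $\xi_i$ given $D_{-j}$ is a function of $\xi_{-j}$ alone. Lemma 2 with $\mathcal C=\sigma(\xi_{-j})$ gives

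$$
e^{-2I_j/d}\le1-\frac1d\,E|G-E(G\mid\xi_{-j})|^2 .
$$

The same $G$ appears for every $j$. It is a standard normal function of the independent vectors $\xi_0,\dots,\xi_n$, so by (ES) the expectations sum to at least $d$. Summing over $j$ proves the inequality, and symmetry gives (2).

*Equality.* In part (i), take $\theta\sim N(0,\lambda^{-1}\mathrm{Id})$ and $x_j\mid\theta\sim N(\theta,\mathrm{Id})$. With $P=n+1+\lambda$,

$$
G=\sqrt P\Big(\theta-P^{-1}\sum_jx_j\Big),\qquad v=\frac{n+1}P,\qquad e^{-2I_j/d}=1-\frac1P .
$$

In part (ii), take $\xi_j\sim N(0,\Sigma/\lambda_j)$. Then $e^{-2I_j/d}=1-\lambda_j/\sum_i\lambda_i$. Both inequalities are equalities. ∎

#### S.1.2 Proof of Proposition 1

*Part (i).* We use a contraction argument in the spirit of Schneider's (1970) bound for higher-order difference bodies. Represent $D$ by $(\xi_i-\xi_0)_{i=1}^n$. Its density at the differences of $x=(x_0,\dots,x_n)$ is

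$$
Z(x)=\int\prod_{i=0}^nf(x_i-t)\,dt .
$$

Put $m=n+1$ and $\lambda=n/m$. Log-concavity gives $f(\lambda x_i+s/m)\ge f(x_i)^\lambda f(s)^{1/m}$. Substituting $t=-s/m$,

$$
Z(\lambda x)\ge m^{-d}\prod_if(x_i)^\lambda .
$$

The function $\lambda^{nd}Z(\lambda x)$ is also a probability density in the differences. Entropy is at most cross-entropy, so

$$
h(D)\le nh(f)+d\log m+nd\log(1+1/n)\le nh(f)+d\log(em).
$$

By (3) and the chain rule, $h(D)=nh(f)+\sum_{k=1}^n\mathcal I_k(f)$. Conditioning reduces entropy, so $\mathcal I_k(f)$ is nonincreasing in $k$. Hence $n\mathcal I_n(f)\le d\log(em)$.

*Part (ii).* All the entropies below are finite. The differences of the $x_i$ are those of the $\xi_i$, and $\theta$ is independent of the noise. Therefore

$$
h(x_{0:n})=h(D)+h(x_1\mid D)\ge h(D)+h(\theta),
\qquad
h(x_{1:n})\le h(D_{-0})+h(\theta+\xi).
$$

Subtract these, and use $I(\theta;x_0\mid x_{1:n})=h(x_{0:n})-h(x_{1:n})-h(f)$ together with (3). ∎

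#### S.1.3 From information to pass rates

Let $\mu$ be a probability measure and $\nu$ a $\sigma$-finite measure, with $L=d\mu/d\nu$. Suppose that $K=\int\log L\,d\mu$ is finite. Define

$$
\beta(a)=\inf\Big\{\int\phi\,d\nu:\ 0\le\phi\le1,\ \int\phi\,d\mu\ge1-a\Big\},
\qquad
W=\int_0^1\log\frac{1-a}{\beta(a)}\,da .
$$

**Lemma 3.** *We have $K\le W\le K+1+\log(1+s)$ in each of two cases:*

(a) *$\nu$ is a probability measure and $s=K$;*

(b) *$L\le M$ and $s=\log M-K$.*

*Proof.* Let $t(u)$ be the quantile function of $L$ under $\mu$, so that $K=\int_0^1\log t$. The Neyman–Pearson lemma gives $\beta(a)=\int_a^1du/t(u)$.

Put $w(a)=\log\{(1-a)/\beta(a)\}$. This function is nondecreasing and locally absolutely continuous, and

$$
\log t(a)\le w(a)\le\log2+\log t\{(1+a)/2\}.
$$

Thus $K\le W<\infty$. Differentiation gives $e^{w}/t=1+(1-a)w'$ almost everywhere, so

$$
W-K=\int_0^1\log\{1+(1-a)w'(a)\}\,da .\tag{5}
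$$

In case (a), the constant test shows that $w\ge0$. Hence $\int_0^1(1-a)w'\,da\le W$, and Jensen's inequality in (5) gives $W-K\le\log(1+W)$. Since $\log(1+W)\le(1+W)/2$, we get $W\le2K+1$. Therefore $W-K\le\log(2+2K)\le1+\log(1+K)$.

In case (b), $w\le\log M$. Hence $\int_0^1aw'\,da\le\log M-W\le s$. The integrand of (5) is at most $\log(1+aw')-\log a$, so Jensen's inequality gives $W-K\le\log(1+s)+1$. ∎

#### S.1.4 Proof of Theorem 2

By Section 2.2, it suffices to consider an exact LF simulator. Fix $y$.

The curve $\alpha_*$ is the curve $\beta$ for $\mu=\pi(\cdot\mid y)$ and $\nu=\pi$. The curve $\alpha_n$ is the curve $\beta$ for $\mu=\mathcal L(x_{1:n}\mid y)$ and $\nu=\mathcal L(x_{1:n})$. Write $K_*,W_*$ and $K_n,W_n$ for the corresponding quantities. Then $R_n=W_*-W_n$, and $K_n\le K_*$ by data processing. Lemma 3(a) gives

$$
|R_n-(K_*-K_n)|\le1+\log(1+K_*).
$$

Now $EK_*=I(\theta;y)$ and $EK_n=I(x_{1:n};y)$. Since $y$ and $x_{1:n}$ are independent given $\theta$, their difference is $I(\theta;y\mid x_{1:n})$. Take expectations, apply Jensen's inequality to the logarithm, and use Theorem 1(i). ∎

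#### S.1.5 Proof of Theorem 3

Again we may take the LF simulator to be exact. For fixed $y$, a filter is a function of $z=x_1-y$ and the differences $D_{-0}$ of the replicates.

Under the posterior, $\theta=y-\xi_0$. Thus $\mu$ is the law of $(\xi_1-\xi_0,D_{-0})$. Under the flat prior, $\nu$ is the product of Lebesgue measure and the law of $D_{-0}$. Consequently $L$ is the conditional density of $\xi_1-\xi_0$ given $D_{-0}$. Independence of $\xi_0$ and equation (3) give

$$
L\le\|f\|_\infty,\qquad K_n=-h(f)-\mathcal I_n(f).
$$

For the oracle, $L(\theta)=f(y-\theta)$ and $K_*=-h(f)$.

*Parts (i) and (ii).* Lemma 3(b) gives

$$
\mathcal I_n(f)-1-\log\{1+\delta+\mathcal I_n(f)\}\ \le\ R_n\ \le\ \mathcal I_n(f)+1+\log(1+\delta).
$$

Since $\delta\ge0$, the left side is nondecreasing in $\mathcal I_n(f)$. Part (i) follows from (2) and $\frac d2\log(1+1/n)\le d$. For log-concave $f$, (FMW) gives $\delta\le d$, and part (ii) follows from Proposition 1(i).

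*Part (iii).* By (4), the set $\{f\ge e^{-h(f)-r(a)}\}$ has probability at least $1-a$. Its volume is at most $e^{h(f)+r(a)}$, so

$$
\log\alpha_*(a)\le h(f)+r(a).\tag{6}
$$

For the replicates, $\log L$ is the log-density of $(\xi_1-\xi_0,D_{-0})$ minus the log-density of $D_{-0}$. These vectors are log-concave, in dimensions $nd$ and $(n-1)d$. By (FMW), the standard deviation of $\log L$ under $\mu$ is at most $2\sqrt{nd}$.

By Chebyshev's inequality, the event $A=\{\log L\le K_n+4\sqrt{nd}\}$ has $\mu(A)\ge3/4$. Every filter with $\int\phi\,d\mu\ge1/2$ therefore satisfies

$$
\int\phi\,d\nu\ge\int_A\frac\phi L\,d\mu\ge\frac14\exp\big\{h(f)+\mathcal I_n(f)-4\sqrt{nd}\big\}.
$$

Combine this with (2) and (6). ∎

#### S.1.6 Proof of Theorem 4

Let $\psi(z)$ be the probability that the LF transformation of the HF output $y+z$ has discrepancy below $\tilde\varepsilon$. Let $g$ be the log-concave density of $\xi_1-\xi_0$.

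A union bound over the replicates gives $1/2\le1-a_L\le n\int\psi g$. The filter passes whenever the first replicate does, so $\alpha_L\ge\int\psi$.

Put $t=\sqrt{2d\log(4n)}$. By (4), the set $\{g>e^{-h(g)+t}\}$ has $g$-mass at most $1/(4n)$. Its complement therefore contributes at least $1/(4n)$ to $\int\psi g$, and

$$
\alpha_L\ge\frac1{4n}\,e^{h(g)-t}=\exp\Big\{h(g)-r\Big(\frac1{4n}\Big)\Big\}.
$$

By (2) with $n=1$, $h(g)\ge h(f)+\frac d2\log2$. Equation (6) completes the proof. ∎

#### S.1.7 Proof of Proposition 2

The mean $\bar\xi$ of $\xi_1,\dots,\xi_n$ is independent of $D_{-0}$, and $\bar\xi-\xi_0\sim N\{0,(1+1/n)\Sigma\}$. The function $L$ of Section S.1.5 is therefore this Gaussian density, evaluated at $\bar x-y$.

By the Neyman–Pearson lemma, the stated ellipsoid is optimal, and its pass rate is its volume. The oracle uses the corresponding ellipsoid for covariance $\Sigma$. The ratio of their volumes is $(1+1/n)^{d/2}$.

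For filter (1), take $\Delta(x,y)=(x-y)^\top\Sigma^{-1}(x-y)$ and $\tilde\varepsilon=2\chi^2_{d,1-a}$. The first replicate alone ensures $a_L\le a$. A union bound gives $\alpha_L\le n2^{d/2}\alpha_*(a)$. ∎
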